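\documentclass[abstract=true]{scrartcl}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\vek}[1]{\mathbf{#1}}
\newcommand{\AM}{\mathrm{AM}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\Exc}{\mathcal{E}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\begin{document}

\title{Lower bounds for modular and for parsimonious propagation complete
encodings of cardinality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study CNF encodings in which a cardinality constraint is a part of a larger
formula and unit propagation has to be complete on all variables, including the
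auxiliary ones. We prove two lower bounds.

The first concerns encoding the constraint separately. Let $2\le k<n$. If an
encoding of the at-most-$k$ constraint on $n$ variables can replace its prime
CNF in every unit refutation complete formula without loss of this property,
then it has at least $\binom{n}{k+1}$ clauses, as many as the prime CNF. The
same holds for propagation completeness. This answers a question of
Ku\v{c}era and Savick\'y.

The second concerns encodings of the whole formula that are parsimonious, which
means that the auxiliary variables are functions of the main ones, as in Tseitin
encodings. The at-most-$k$ constraint together with the products
$w_{ij}=x_i\wedge x_j$ has a propagation complete encoding of polynomial size.
It also has a parsimonious encoding of polynomial size that implements domain
consistency. We prove that for large $k$ and $n=2k^{11}$, each of its parsimonious
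unit refutation complete encodings has size more than $2^{k^{1/13}}$. The bound
remains valid if every model may have up to $2^{k^{1/13}}$ extensions to the
auxiliary variables.
\end{abstract}

\section{Introduction}

Cardinality constraints are among the most common constraints in SAT instances.
A formula in conjunctive normal form (CNF) for the at-most-$k$ constraint on $n$
variables needs $\binom{n}{k+1}$ clauses. In practice it is therefore replaced
by a much smaller encoding with auxiliary variables, see for
example~\cite{BB03,S05,KPS26}. Such an encoding is usually required to
\emph{implement domain consistency}: unit propagation finds all literals on the
main variables that follow from a partial assignment of these variables.

A solver branches on the auxiliary variables as well, and preventing it from
doing so can make it exponentially slower~\cite{JJ09}. This motivates two
requirements that apply to partial assignments of all variables.
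\begin{itemize}
\item In a \emph{unit refutation complete} (URC) formula~\cite{V94}, unit
propagation refutes every partial assignment that has no extension to a model.
\item In a \emph{propagation complete} (PC) formula~\cite{BM12}, it also finds
all literals implied by the remaining partial assignments.
\end{itemize}
PC encodings of polynomial size were constructed for decision diagrams
in~\cite{AGMES16}, and for decomposable negation normal forms (DNNFs) by
Ku\v{c}era and Savick\'y~\cite{KS19}. The latter paper also indicates that two
standard ways of building encodings are in conflict with these requirements.

The first is to encode each constraint separately. Replacing a subformula by
an encoding that implements domain consistency preserves domain consistency of
the whole formula. For URC formulas, \cite{KS19} proves an analogous statement
about the at-most-one constraint and shows that it fails for the sequential
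encoding of the at-most-$2$ constraint. Question~2 of~\cite{KS19} asks whether,
for a constant $k$, some PC encoding of the at-most-$k$ constraint of linear size
can be substituted into every URC formula.

We answer the question negatively, with an exact bound. For $2\le k<n$, any
encoding that can be substituted in this way has at least $\binom{n}{k+1}$
clauses of length at least $k+1$. Auxiliary variables thus save nothing.
Moreover, every smaller encoding, when substituted for several constraints in a
suitable PC formula, yields a formula that cannot be made URC by polynomially
many implied clauses and definitions of new variables.

The second standard way is to introduce auxiliary variables by definitions, as
Tseitin did~\cite{T68}. The resulting encoding is \emph{parsimonious}: every
model of the constraint has exactly one extension to the auxiliary variables.
Such encodings preserve the number of models, which matters in model counting
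and sampling. It is observed in~\cite{KS19} that, unless $\mathrm{P}=\mathrm{NP}$,
one cannot make the Tseitin encoding of a DNNF URC by clauses computed in
polynomial time. The PC encoding constructed there is in general not
parsimonious. The observation concerns the gates of one given circuit, and it
leaves open the possibility that better definitions can always be found.

We prove unconditionally that they cannot. Consider the at-most-$k$ constraint
on $x_1,\dots,x_n$ together with the equations $w_{ij}=x_i\wedge x_j$, which is
the usual linearization of a quadratic problem with a cardinality bound. This
function has a polynomial PC encoding and a polynomial parsimonious encoding
implementing domain consistency. For large $k$ and $n=2k^{11}$, every
parsimonious URC encoding of it has size more than $2^{k^{1/13}}$. Nothing is
assumed about the meaning of the auxiliary variables or the length of the
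clauses. The proof tolerates up to $2^{k^{1/13}}$ extensions of each model.

The closest earlier lower bounds are of three kinds.
\begin{itemize}
\item Bessiere et al.~\cite{BKNW09} and Gwynne and Kullmann~\cite{GK14} obtain
superpolynomial bounds from the monotone circuit complexity of testing partial
assignments of the main variables. These bounds hold already for domain
consistency, so they are only polynomial for our function. The
paper~\cite{GK14} also introduces \emph{forcing} representations, a notion close
to parsimonious encodings implementing domain consistency. It shows that this
additional requirement has only a polynomial cost when just the main variables
are considered.
\item Exponential bounds for URC and PC formulas without auxiliary variables are
proved in~\cite{KS20}. With auxiliary variables, a linear bound for the
at-most-one constraint is proved in~\cite{KSV19}.
\item DNNFs are exponentially more succinct than deterministic
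DNNFs~\cite{BCMS16}. Our second result is a counterpart for encodings. The
method of~\cite{BCMS16} relies on covers by few rectangles, which URC encodings
need not provide.
\end{itemize}

Our proof of the second bound uses three known tools. They are the approximation
method of Razborov~\cite{R85} and Alon and Boppana~\cite{AB87}, compression by
boosting due to Freund~\cite{F95}, in the minimax form used by Moran and
Yehudayoff~\cite{MY16}, and the switching lemma of H{\aa}stad~\cite{H86}.

Section~\ref{sec:def} fixes the notation and Section~\ref{sec:main} states the
results. Section~\ref{sec:modular} proves the first lower bound.
Section~\ref{sec:upper} describes the small encodings. The second lower bound is
proved in Sections~\ref{sec:light} and~\ref{sec:trees}, and
Section~\ref{sec:conclusion} lists two open problems.

\section{Definitions}\label{sec:def}

We write $[n]=\{1,\dots,n\}$. Logarithms are binary.

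\subsection{Encodings and Their Propagation Strength}

A set of literals is identified with their conjunction. It is a \emph{partial
assignment} if it contains no complementary pair. Unit propagation derives a
literal of a clause once the negations of all the other literals of the clause
have been derived. It derives $\bot$ from a complementary pair. We denote
derivability by $\vdash_1$. A partial assignment $\alpha$ is \emph{closed} in a
CNF formula $\psi$ if it contains every literal derivable from
$\psi\wedge\alpha$. Every clause not satisfied by such an $\alpha$ has at least
two unassigned literals.

\begin{definition}
A CNF formula $\psi(\vek{x},\vek{z})$ is an \emph{encoding} of a boolean function
$f(\vek{x})$ if $f(\vek{x})\equiv(\exists\vek{z})\,\psi(\vek{x},\vek{z})$. The
variables $\vek{x}$ are \emph{main} and the variables $\vek{z}$ are
\emph{auxiliary}. The \emph{size} of $\psi$ is the number of its clauses plus the
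number of its variables. The \emph{ambiguity} of $\psi$ is the largest number of
its models that agree on $\vek{x}$. An encoding of ambiguity $1$ is
\emph{parsimonious}.
\end{definition}

\begin{definition}
Let $\psi(\vek{x},\vek{z})$ be an encoding.
\begin{itemize}
\item It is \emph{URC} if $\psi\wedge\alpha\vdash_1\bot$ for every partial
assignment $\alpha$ such that $\psi\wedge\alpha$ is unsatisfiable.
\item It is \emph{PC} if for every partial assignment $\alpha$ and every literal
$l$ with $\psi\wedge\alpha\models l$, we have $\psi\wedge\alpha\vdash_1 l$ or
$\psi\wedge\alpha\vdash_1\bot$.
\item It \emph{implements domain consistency} if the previous condition holds
whenever $\alpha$ and $l$ use only main variables.
\end{itemize}
\end{definition}

We use the following standard facts. Every PC formula is URC. Horn formulas are
URC, also after flipping the signs of some variables. Adding implied clauses on
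the same variables preserves both properties. Finally, $\psi$ is PC if
$\psi\wedge\alpha\wedge l$ is satisfiable for every closed partial assignment
$\alpha$ and every literal $l$ with $\neg l\notin\alpha$.

\subsection{Unit Propagation and Monotone Circuits}

Monotone circuits consist of binary $\wedge$ and $\vee$ gates and constants. The
following simulation is essentially from~\cite{BKNW09}.

\begin{lemma}\label{lem:circuit}
Let $\psi$ be a satisfiable CNF formula of size $N$.
\begin{enumerate}[label=(\alph*)]
\item There is a monotone circuit of size $O(N^4)$ that, given the characteristic
vector of a set of literals $\alpha$, decides for every literal and for $\bot$
whether it is derivable from $\psi\wedge\alpha$.
\item Let $\psi$ be URC, let $\beta$ be a set of literals, and let $e_{ij}$ be
distinct variables of $\psi$ indexed by the pairs of elements of a set $V$. Then
there is a monotone circuit of size $O(N^4)$ that accepts a graph $G$ on $V$ if
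and only if $\psi\wedge\beta\wedge\bigwedge_{ij\notin G}\neg e_{ij}$ is
satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
A literal $l$ is derived within $\tau+1$ rounds if it is derived within $\tau$
rounds, or if some clause contains $l$ and the negations of its other literals
are derived within $\tau$ rounds. One round takes $O(N^3)$ gates and $2N$ rounds
suffice. This proves (a).

Exchanging $\wedge$ with $\vee$ and $0$ with $1$ gives a circuit that receives
the complement of $\alpha$ and accepts if $\bot$ is not derivable. For a URC
formula, this is equivalent to satisfiability. In (b), each input of this circuit
is a constant or the indicator of an edge of $G$.
\end{proof}

\section{Cardinality Constraints in a Context and the Main Results}
\label{sec:main}

Let $\AM_{n,k}(x_1,\dots,x_n)$ be the constraint $x_1+\dots+x_n\le k$. Its
\emph{prime CNF} consists of the $\binom{n}{k+1}$ clauses
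$\bigvee_{i\in Y}\neg x_i$ with $|Y|=k+1$.

\begin{theorem}\label{thm:modular}
Let $2\le k<n$ and let $\theta(\vek{x})$ be the prime CNF of $\AM_{n,k}$. Let
$\theta'(\vek{x},\vek{z})$ be any encoding of $\AM_{n,k}$ that has fewer than
$\binom{n}{k+1}$ clauses of length at least $k+1$. In each of the following
statements, $\varphi$ contains no auxiliary variable of $\theta'$ or of its
copies.
\begin{enumerate}[label=(\alph*)]
\item There is a 2-CNF formula $\varphi$ with $O(n)$ clauses such that
$\varphi\wedge\theta$ is URC and $\varphi\wedge\theta'$ is not URC.
\item There is a 2-CNF formula $\varphi$ with $O(n)$ clauses such that
$\varphi\wedge\theta$ is PC and $\varphi\wedge\theta'$ is not PC.
\item For every $v$, there are $M=v^{O(1)}$ disjoint copies
$(\vek{x}^j,\vek{z}^j)$ of the variables and a CNF formula $\varphi$ of size
polynomial in $n$ and $v$ with the following properties. The formula
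$\varphi\wedge\bigwedge_{j=1}^M\theta(\vek{x}^j)$ is PC. Every URC encoding of
$\varphi\wedge\bigwedge_{j=1}^M\theta'(\vek{x}^j,\vek{z}^j)$, considered as a
function of all its variables, has size $2^{\Omega(v^{1/4})}$.
\end{enumerate}
\end{theorem}

Part (a) answers Question~2 of~\cite{KS19}. The assumption $k\ge2$ is necessary
by the result on the at-most-one constraint in that paper. For $k=n-1$, the
constraint is a single clause. Hence no encoding by shorter clauses can replace
a clause of length at least three in every URC formula.

The formula $\varphi$ in Theorem~\ref{thm:modular} is chosen after $\theta'$. In
the next theorem the context is fixed, and the encoding may be designed for the
context and the constraint together. Let
\[
Q_{n,k}(\vek{x},\vek{w})=\AM_{n,k}(\vek{x})\wedge
\bigwedge_{1\le i<j\le n}(w_{ij}\Leftrightarrow x_i\wedge x_j).
\]
Both $\vek{x}$ and $\vek{w}$ are main variables.

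\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $1\le k\le n$, the function $Q_{n,k}$ has a PC encoding of size
$O(n^3k^2)$. It also has a parsimonious encoding of size polynomial in $n$ that
implements domain consistency.
\item Let $k$ be sufficiently large and let $n=2k^{11}$. Every URC encoding of
$Q_{n,k}$ with ambiguity at most $2^{k^{1/13}}$ has size more than
$2^{k^{1/13}}$. In particular, this holds for parsimonious URC encodings and for
parsimonious PC encodings.
\end{enumerate}
\end{theorem}

\begin{example}
Encode $Q_{n,k}$ using a unary counter whose variables are defined by
equivalences. One of them states that at least $k$ of the variables $x_i$ are
true. Set it to $1$, and set $w_{ij}$ to $0$ for all non-edges $ij$ of a graph.
The result is satisfiable exactly when the graph has a clique of size $k$, so
Lemma~\ref{lem:circuit} turns any URC extension of this encoding into a monotone
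circuit for the clique problem. A Horn counter avoids the difficulty, since its
variables may be true without a reason.
\end{example}

A general encoding need not contain any variable with a recognizable meaning. We
therefore show that a small URC encoding of small ambiguity is unable to count.
The proof has three steps.
\begin{enumerate}[label=(\roman*)]
\item If a partial assignment has a sufficiently varied family of models, then it
has a model in which few variables $x_i$ are true (Lemma~\ref{lem:light}).
\item There are few models of the latter kind. After a random restriction, this
implies that all variables of the encoding can be computed by shallow decision
trees from a short common advice (Lemmas~\ref{lem:patterns}
and~\ref{lem:advice}).
\item Clauses built from such decision trees cannot express the cardinality
constraint (Lemma~\ref{lem:switch}).
\end{enumerate}

The following notation is used for encodings of both $\AM_{n,k}$ and $Q_{n,k}$.
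The \emph{support} of a model is the set of all $i$ with $x_i=1$. For an encoding
$\psi$ and a set of literals $\beta$, we denote by $\Sup(\beta)$ the family of the
supports of the models of $\psi\wedge\beta$. Thus $\Sup(\emptyset)$ consists of all
subsets of $[n]$ of size at most $k$. The support determines the values of all
main variables.

\section{Replacing the Prime CNF by an Encoding}\label{sec:modular}

A \emph{gap} in an encoding of $\AM_{n,k}$ consists of a partial assignment
$\beta$, sets $X_1,X_2\in\Sup(\beta)$, and a set $Y\notin\Sup(\beta)$ such that
\[
X_1\cap X_2\subseteq Y\subseteq X_1\cup X_2
\quad\text{and}\quad |Y|\le k .
\]

\begin{lemma}\label{lem:gap}
Let $2\le k<n$. An encoding of $\AM_{n,k}$ with no gap has at least
$\binom{n}{k+1}$ clauses of length at least $k+1$.
\end{lemma}

\begin{proof}
Assume that $\Sup(\beta)$ is not empty, and let $L$ and $U$ be the intersection
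and the union of its members. We claim that
\begin{equation}\label{eq:interval}
\Sup(\beta)=\{Y : L\subseteq Y\subseteq U,\ |Y|\le k\}.
\end{equation}
Since there is no gap, $\Sup(\beta)$ is closed under intersections, so it contains
$L$. For $i\in U\setminus L$, the set $L\cup\{i\}$ lies between $L$ and a member
containing $i$, so it is a member as well. Any larger set $Y$ on the right-hand
side is the union of $Y\setminus\{i\}$ and $L\cup\{i\}$ for some
$i\in Y\setminus L$. Now \eqref{eq:interval} follows by induction on $|Y|$.

We eliminate the auxiliary variables one by one. Let $z$ be one of them. We have
$\Sup(z)\cup\Sup(\neg z)=\Sup(\emptyset)$. If one of the two families equals
$\Sup(\emptyset)$, substitute the corresponding constant for $z$.

Otherwise, both families are nonempty proper subfamilies. By
\eqref{eq:interval}, there are literals $g$ and $g'$ on main variables such that
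the encoding implies $z\to g$ and $\neg z\to g'$. Hence $\AM_{n,k}$ implies
$g\vee g'$. Since $k\ge2$, every assignment of at most two main variables extends
to a model, and so $g'=\neg g$. It follows that $z$ equals $g$ in every model, and
we substitute $g$ for $z$.

In both cases we obtain an encoding of $\AM_{n,k}$, and a gap in it would be a gap
in the original encoding. Each old clause yields at most one new clause, which is
not longer. In the end we get a CNF formula on $\vek{x}$ equivalent to
$\AM_{n,k}$. Every set $Y$ of size $k+1$ falsifies one of its clauses. Each set
$Y\setminus\{i\}$ satisfies this clause, so its negative literals are exactly
$\neg x_i$ for $i\in Y$. Different sets $Y$ therefore give different clauses, each
of length at least $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modular}]
By Lemma~\ref{lem:gap}, $\theta'$ has a gap $\beta,X_1,X_2,Y$. The symmetric
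differences $I=X_1\bigtriangleup Y$ and $J=X_2\bigtriangleup Y$ are nonempty and
disjoint. Let $d_i$ be the literal on $x_i$ that is false for the support $Y$.
With new variables $p$ and $q$, consider the 2-CNF formula
\[
\gamma=(\neg p\vee\neg q)\wedge
\bigwedge_{i\in I}(d_i\Leftrightarrow p)\wedge
\bigwedge_{i\in J}(d_i\Leftrightarrow q)\wedge
\bigwedge_{i\notin I\cup J}\neg d_i .
\]
It has three models. Their supports are $X_1$, $Y$, and $X_2$, and the
corresponding values of $(p,q)$ are $(1,0)$, $(0,0)$, and $(0,1)$. In particular,
$\gamma$ implies $\theta$. All the formulas $\varphi$ below contain $\gamma$ or its
copies, so it suffices to verify the positive statements for $\varphi$ alone.

In the models of $\gamma\wedge\theta'\wedge\beta$, the pair $(p,q)$ takes exactly
the values $(1,0)$ and $(0,1)$. Choose one model of each kind and let $\omega$ be
the set of literals true in both. It contains $\beta$, it is closed in
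$\gamma\wedge\theta'$, and it assigns neither $p$ nor $q$.

(a) With a new variable $y$, let
\[
\varphi=\gamma\wedge(\neg p\vee y)(\neg p\vee\neg y)(\neg q\vee y)(\neg q\vee\neg y).
\]
This formula is Horn if the literals $d_i$ are regarded as variables, so it is
URC. The formula $\varphi\wedge\theta'\wedge\beta$ is unsatisfiable. However,
$\omega$ assigns no variable of the four new clauses, so it is closed in
$\varphi\wedge\theta'$ and no contradiction is derived.

(b) Let $\varphi=\gamma\wedge(\neg p\vee y)(\neg q\vee y)$. Under a closed partial
assignment, every clause of a 2-CNF formula is either satisfied or untouched. The
unassigned variables can therefore be set according to any model of $\varphi$.
Every variable that is not fixed by a unit clause takes both values in the models
of $\varphi$, so $\varphi$ is PC. On the other hand,
$\varphi\wedge\theta'\wedge\beta$ implies $y$, while $\omega$ is closed and does not
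contain $y$.

(c) By Alon and Boppana~\cite{AB87}, there is $\kappa=\kappa(v)$ such that monotone
circuits detecting a clique of size $\kappa$ in a graph on $v$ vertices have size
$\exp(\Omega((v/\log v)^{1/3}))$. Let $\chi(u_1,\dots,u_M)$ be an encoding of
$u_1+\dots+u_v\ge\kappa$ of polynomial size. Let $\varphi$ consist of
\begin{itemize}
\item a copy $\gamma(\vek{x}^j,p_j,q_j)$ of $\gamma$ for every $j\in[M]$,
\item the clauses of $\chi$, with each literal $u_j$ replaced by $\neg q_j$ and
each literal $\neg u_j$ replaced by $\neg p_j$,
\item the clauses $e_{ij}\vee\neg p_i\vee\neg p_j$ for $1\le i<j\le v$, where
$e_{ij}$ are new variables.
\end{itemize}
A closed partial assignment assigns each copy of $d_i$ together with the variable
equivalent to it, if there is one. Set all unassigned variables $p_j,q_j$ to $0$
and all unassigned variables $e_{ij}$ to $1$, and extend this along the
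equivalences. Every other clause that was not yet satisfied gets at least two true
literals. Any one of the chosen values can thus be changed, and $\varphi$ is PC.

Now use $\theta'$ and add a copy of $\beta$ for every $j$. This forces
$q_j=\neg p_j$ and leaves the values $p_j$ otherwise constrained only by the last
two groups of clauses. After setting $e_{ij}=0$ for the non-edges of a graph $G$,
the formula is satisfiable if and only if $G$ has a clique of size $\kappa$. The
bound follows from Lemma~\ref{lem:circuit}(b).
\end{proof}

\begin{remark}
It is not essential that the formula $\varphi$ in (a) implies the cardinality
constraint. Take a new variable $y'$ and add $\neg y'$ to every clause of
$\varphi$. The conjunction with $\theta$ remains URC and no clause of $\theta$ is
redundant in it. The conjunction with $\theta'$ fails to be URC on
$\beta\wedge y'$.
\end{remark}

\section{Small Encodings of the Constraint with Products}\label{sec:upper}

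In this section, we prove Theorem~\ref{thm:main}(a). For every nonempty interval
$I\subseteq[n]$ and every $1\le a\le k$, we use an auxiliary variable $c_{I,a}$. We
read $c_{I,0}$ as true. We read $c_{I,a}$ as false if $a>k$, or if $I$ is empty and
$a>0$. Let $\psi_p$ consist of the clauses in Table~\ref{tab:pc}. Its size is
$O(n^3k^2)$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
group & clause & condition\\
\midrule
P1 & $w_{ij}\to x_i$, \ $w_{ij}\to x_j$, \ $x_i\wedge x_j\to w_{ij}$ & $i<j$\\
P2 & $x_i\to c_{\{i\},1}$ & $i\in[n]$\\
P3 & $c_{I,a+1}\to c_{I,a}$ & $1\le a<k$\\
P4 & $c_{I,a}\wedge c_{J,b}\to c_{I\cup J,a+b}$ &
$I,J$ disjoint and adjacent, $0\le a,b\le k$\\
P5 & $w_{ij}\wedge c_{[i+1,j-1],a}\to c_{[i,j],a+2}$ & $i<j$, $0\le a\le k$\\
\bottomrule
\end{tabular}
\caption{The encoding $\psi_p$ of $Q_{n,k}$.}\label{tab:pc}
\end{table}

\begin{proposition}\label{prop:pc}
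The formula $\psi_p$ is a PC encoding of $Q_{n,k}$.
\end{proposition}

\begin{proof}
Call a function $\sigma$ from the nonempty intervals to $\{0,\dots,k\}$
\emph{superadditive} if $\sigma(I)+\sigma(J)\le\sigma(I\cup J)$ for all disjoint
adjacent $I$ and $J$. If $c_{I,a}$ is read as $\sigma(I)\ge a$, these functions are
exactly the models of P3 and P4. The clauses P5 follow from the other groups. A
superadditive function with $\sigma(\{i\})\ge x_i$ for all $i$ exists if and only
if $\sum_i x_i\le k$. Hence $\psi_p$ encodes $Q_{n,k}$.

Let $\alpha$ be a closed partial assignment and let $\neg l\notin\alpha$. Denote by
$\lo(I)\le\hi(I)$ the least and the largest value of $\sigma(I)$ allowed by the
literals of $\alpha$ on the variables $c_{I,a}$, and let $\lo(\emptyset)=0$.
Propagation in P4 gives, for disjoint adjacent intervals,
\begin{equation}\label{eq:lohi}
\lo(I)+\lo(J)\le\lo(I\cup J),\qquad \hi(I)+\lo(J)\le\hi(I\cup J).
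\end{equation}
By P2, $\neg x_i\notin\alpha$ implies $\hi(\{i\})\ge1$. By P1 and P5,
$\neg w_{ij}\notin\alpha$ implies $\neg x_i,\neg x_j\notin\alpha$ and
\begin{equation}\label{eq:pair}
\lo([i+1,j-1])+2\le\hi([i,j]).
\end{equation}

Let $T=\{i\}$ if $l=x_i$, let $T=\{i,j\}$ if $l=w_{ij}$, and let $T=\emptyset$
otherwise. Assign the main variables according to the support
$T\cup\{i:x_i\in\alpha\}$. Since $\alpha$ is closed in P1, this agrees with
$\alpha$.

Define $\lo'$ from $\lo$ by raising the value on $\{i\}$ to $1$ for $i\in T$, and
by raising the value on $I$ to $a$ if $l=c_{I,a}$. Values that are already large
enough are left unchanged. Then $\lo'\le\hi$. Let $\sigma(J)$ be the maximum of
$\sum_I\lo'(I)$ over all partitions of $J$ into intervals $I$.

We claim that $\sigma(J)\le\hi(J)$. If a partition has at most one raised part, its
sum is at most $\hi(J)$ by~\eqref{eq:lohi}. If it has two, they are $\{i\}$ and
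$\{j\}$ with $l=w_{ij}$. The parts inside $[i,j]$ then contribute at most
$\hi([i,j])$ by~\eqref{eq:pair}, and~\eqref{eq:lohi} applies again.

Thus $\sigma$ is superadditive and $\lo'\le\sigma\le\hi$, which gives a model of
$\psi_p\wedge\alpha$. If $l$ is positive, the model satisfies $l$ by construction.
If $l$ is negative, nothing was raised. The true variables are then exactly those
set to $1$ by $\alpha$, so the model satisfies $l$ as well.
\end{proof}

\begin{proposition}
The function $Q_{n,k}$ has a parsimonious encoding of polynomial size that
implements domain consistency.
\end{proposition}

\begin{proof}
This is the usual translation of a monotone circuit, see~\cite{BKNW09,GK14}. Take
the circuit from Lemma~\ref{lem:circuit}(a) for $\psi_p$. Use the literals on main
variables as the corresponding inputs and set the other inputs to $0$. Define every
gate by its Tseitin clauses. Add the clause $o_l\to l$ for every literal $l$ on a
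main variable and the unit clause $\neg o_\bot$, where $o_l$ and $o_\bot$ are the
outputs for $l$ and $\bot$.

A full assignment of the main variables determines all gates. By
Proposition~\ref{prop:pc}, it satisfies the added clauses exactly when it is a model
of $Q_{n,k}$. For a partial assignment, unit propagation derives all gates that
evaluate to $1$. Hence it derives $\bot$ and the literals on main variables whenever
$\psi_p$ does.
\end{proof}

\section{Models with Small Supports}\label{sec:light}

We now start the proof of Theorem~\ref{thm:main}(b). In this section and the next,
$k$ is sufficiently large and
\[
n=2k^{11},\qquad \lambda=\lceil k^{1/13}\rceil .
\]
We assume for a contradiction that $\psi$ is a URC encoding of $Q_{n,k}$ whose size
and ambiguity are both at most $2^\lambda$.

\begin{definition}
A set of literals $\beta$ is \emph{light at} $P\subseteq[n]$ if there is
$X\in\Sup(\beta)$ such that $P\subseteq X$ and $|X\setminus P|\le\lambda^2$.
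\end{definition}

The next lemma is the only place where the URC property is used. Its proof is the
approximation argument for the clique function~\cite{R85,AB87}, as presented
in~\cite{BS90}, except that we record the discarded sets.

A \emph{sunflower} is a family of sets any two of which have the same intersection,
called the \emph{core}. By the lemma of Erd\H{o}s and Rado~\cite{ER60}, every family
of more than $u!\,(p-1)^u$ sets of size at most $u$ contains a sunflower with $p$
members.

\begin{lemma}\label{lem:light}
Assume that $\beta$ is not light at $P$. Then there is a family $\Exc(\beta,P)$ of
at most $\lambda^{7\lambda}$ subsets of $[n]\setminus P$, each of size $\lambda$,
such that every $X\in\Sup(\beta)$ with $P\subseteq X$ contains a member of
$\Exc(\beta,P)$.
\end{lemma}

\begin{proof}
Let $V=[n]\setminus P$. Apply Lemma~\ref{lem:circuit}(b) to
$\beta\cup\{x_i:i\in P\}$ and the variables $w_{ij}$ with $i,j\in V$. We get a
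monotone circuit with at most $2^{5\lambda}$ gates that accepts a graph on $V$ if and
only if the graph has a clique $T$ with $P\cup T\in\Sup(\beta)$.

We consider two kinds of graphs. For $T\subseteq V$, let $K_T$ be the graph whose
edges are the pairs inside $T$. The circuit accepts $K_T$ if
$P\cup T\in\Sup(\beta)$. For a coloring $\chi:V\to[\lambda^2]$, let $G_\chi$ connect
the vertices of different colors. Since $\beta$ is not light at $P$, the circuit
rejects every $G_\chi$. A set is \emph{rainbow} if its elements have different colors.

To every node $g$ of the circuit, we assign a family $\mathcal{A}_g$ of subsets of
$V$ of size less than $\lambda$. The input for an edge $ij$ gets $\{\{i,j\}\}$, the
constant $0$ gets the empty family, and the constant $1$ gets $\{\emptyset\}$. For a
gate, we start as follows.
\begin{itemize}
\item For a $\vee$ gate, we take the union of the families of its inputs.
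\item For a $\wedge$ gate, we take the sets $Z\cup Z'$, where $Z$ and $Z'$ come from
the families of the two inputs. Each such set of size at least $\lambda$ is
discarded, and one of its subsets of size $\lambda$ is put into $\Exc(\beta,P)$.
\end{itemize}
Then, as long as the family contains a sunflower with $\lambda^2$ members, we replace
these members by the core. By the sunflower lemma,
$|\mathcal{A}_g|\le\lambda^{3\lambda}$. At one gate, there are thus at most
$\lambda^{6\lambda}$ discarded sets and at most $\lambda^{6\lambda}$ replacements. In
the whole circuit, each of these numbers is at most
$2^{5\lambda}\lambda^{6\lambda}\le\lambda^{7\lambda}$.

Call a coloring \emph{bad} if, in some replacement, the core is rainbow and none of
the replaced members is. Induction on the nodes gives two properties.
\begin{enumerate}[label=(\roman*)]
\item If $g$ accepts $K_T$, then $T$ contains a member of $\mathcal{A}_g$ or of
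$\Exc(\beta,P)$.
\item If $\chi$ is not bad and a member of $\mathcal{A}_g$ is rainbow, then $g$
accepts $G_\chi$.
\end{enumerate}

Choose $\chi$ uniformly at random. Given a rainbow coloring of the core of a
sunflower, its members fail to be rainbow independently, each with probability at
most $\binom{\lambda}{2}/\lambda^2<1/2$. Hence $\chi$ is bad with probability at most
$\lambda^{7\lambda}2^{-\lambda^2}<1/2$. If the family of the output had a member,
this member would be rainbow with probability more than $1/2$. By (ii), the circuit
would accept some $G_\chi$. So the family of the output is empty, and the lemma
follows from (i).
\end{proof}

Fix the families $\Exc(\beta,P)$. A \emph{chain} at $(\beta,P)$ is a sequence
$Z_1,\dots,Z_j$ such that, for every $i\le j$, the set $\beta$ is not light at
$P_i=P\cup Z_1\cup\dots\cup Z_{i-1}$ and $Z_i\in\Exc(\beta,P_i)$. Its
\emph{elements} are the $j\lambda$ elements of $Z_1\cup\dots\cup Z_j$. None of them
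is in $P$. Lemma~\ref{lem:light} has the following consequences.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} There are at most $\lambda^{7\lambda j}$ chains of length $j$ at
$(\beta,P)$.
\item\label{c2} Let $P\subseteq X\in\Sup(\beta)$, and let $Z$ be the set of elements
of a longest chain at $(\beta,P)$ contained in $X$. Then $\beta$ is light at
$P\cup Z$.
\end{enumerate}

\section{Decision Trees for the Variables of an Encoding}\label{sec:trees}

We restrict the supports to a suitable set $C\subseteq[n]$ of size $2k$. A
\emph{decision tree on $C$} receives a subset $X\subseteq C$ and asks questions of the
form ``is $i\in X$?''.

\subsection{Lists of Variables Have Few Patterns}

Let
\[
t=\lfloor 450\lambda^2\log k\rfloor .
\]
A \emph{list} is a sequence $\vek{y}=(y_1,\dots,y_t)$ of variables of $\psi$, possibly
with repetitions. The \emph{pattern} of a model on $\vek{y}$ is the vector of the
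values of $y_1,\dots,y_t$ in the model.

\begin{lemma}\label{lem:patterns}
There is a set $C\subseteq[n]$ of size $2k$ such that every list $\vek{y}$ has a
decision tree $T_{\vek{y}}$ on $C$ of depth at most $100\lambda^3$ with the following
property. For every leaf, the models of $\psi$ whose supports are subsets of $C$
reaching this leaf have at most $2^{t/4}$ different patterns on $\vek{y}$.
\end{lemma}

\begin{proof}
Partition $[n]$ into $2k$ blocks of size $k^{10}$. Let $C$ contain one element of each
block, chosen uniformly and independently. A fixed set of size $j$ is contained in $C$
with probability at most $k^{-10j}$.

Fix a list $\vek{y}$. For $\pi\in\{0,1\}^t$, let $\beta_\pi$ be the set of literals
stating that the pattern is $\pi$. The tree $T_{\vek{y}}$ works in rounds. At the
beginning of a round, let $R$ be the set of the elements already queried, and let
$P\subseteq R$ be the set of those found in $X$. If, for some $\pi$, there is a chain
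of length $100\lambda$ at $(\beta_\pi,P)$ contained in $C\setminus R$, the tree picks
one such chain and queries its $100\lambda^2$ elements. Otherwise it stops.

We first count the patterns at a leaf with the sets $R$ and $P$. Consider a model with
pattern $\pi$ whose support $X\subseteq C$ reaches the leaf. Then
$X\setminus P\subseteq C\setminus R$, so every chain at $(\beta_\pi,P)$ contained in
$X$ is shorter than $100\lambda$. By~\ref{c2}, $\pi$ is also the pattern of a model
whose support has the form $P\cup Z\cup Z'$, where
\[
Z\subseteq C,\quad |Z|\le100\lambda^2,\qquad Z'\subseteq[n],\quad |Z'|\le\lambda^2 .
\]
By the bound on ambiguity, each support belongs to at most $2^\lambda$ models. The
number of patterns is therefore at most
\[
2^\lambda\,(2k+1)^{100\lambda^2}(n+1)^{\lambda^2}
=2^{(111+o(1))\lambda^2\log k}\le 2^{t/4}.
\]

It remains to bound the depth. Suppose that a branch of $T_{\vek{y}}$ has $\lambda+1$
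rounds. For each of them, record the pattern $\pi$, the chain, and the answers. The set
$P$ of a round is determined by the earlier records, and the chains at $(\beta_\pi,P)$
do not depend on $C$. By~\ref{c1}, there are at most $2^t(2\lambda^7)^{100\lambda^2}$
possibilities for each record. The chains of different rounds are disjoint, and all of
them are contained in $C$. Since $2\lambda^7\le k$ and $2^{2t}\le k^{900\lambda^2}$,
such a branch exists with probability at most
\[
\left(2^t\left(\frac{2\lambda^7}{k^{10}}\right)^{100\lambda^2}\right)^{\lambda+1}
\le\left(2^t\,k^{-900\lambda^2}\right)^{\lambda+1}\le 2^{-t(\lambda+1)} .
\]
There are at most $2^{\lambda t}$ lists. Hence, for some $C$, every branch of every tree
has at most $\lambda$ rounds.
\end{proof}

\subsection{Computing All Variables from a Short Advice}

Fix $C$ and the trees from Lemma~\ref{lem:patterns}. The lemma treats only $t$ variables
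at a time. We pass to all variables by combining the halving algorithm~\cite{L88} with
boosting~\cite{F95,MY16}. Let
\[
h=8\lambda+1,\qquad
\Delta=100\lambda^3h=O(\lambda^4),\qquad
s=(\lambda+2)\,t\,h=O(\lambda^4\log k).
\]

\begin{lemma}\label{lem:advice}
There are a set $\mathcal{H}$ of size at most $2^s$ and decision trees $g_{H,y}$ on $C$ of
depth at most $\Delta$, one for every $H\in\mathcal{H}$ and every variable $y$ of $\psi$,
with the following property. For every model $\vek{a}$ of $\psi$ with support
$X\subseteq C$, there is $H\in\mathcal{H}$ such that $g_{H,y}(X)=\vek{a}(y)$ for all $y$.
\end{lemma}\begin{proof}
A \emph{hint} $\eta$ consists of a position $j\in[t]$, variables $y_i$ for all
$i\in[t]\setminus\{j\}$, and bits $b_1,\dots,b_{j-1}$. There are at most
$2^{(\lambda+2)t}$ hints.

For a hint $\eta$ and a variable $y$, we define a decision tree $g_{\eta,y}$. Put $y$ at
position $j$ to obtain a list $\vek{y}$, and run $T_{\vek{y}}$. Among the patterns
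belonging to the reached leaf, keep those that begin with $b_1,\dots,b_{j-1}$. Output the
value that is more frequent at their position $j$, and output $0$ in case of a tie. This
tree has depth at most $100\lambda^3$.

Fix a model $\vek{a}$ with support $X\subseteq C$. We say that $\eta$ \emph{errs} on $y$ if
$g_{\eta,y}(X)\ne\vek{a}(y)$. For a list $\vek{y}$ and a position $j$, let
$\eta(\vek{y},j)$ be the hint formed by $j$, the variables $y_i$ with $i\neq j$, and the
bits $\vek{a}(y_1),\dots,\vek{a}(y_{j-1})$.

Consider the patterns of the leaf of $T_{\vek{y}}$ reached by $X$ that agree with $\vek{a}$
at the first $j$ positions. For $j=0$, there are at most $2^{t/4}$ of them. For $j=t$, there
is one. Their number does not increase with $j$, and it is at least halved whenever
$\eta(\vek{y},j)$ errs on $y_j$. So there are at most $t/4$ such errors.

Let $\nu$ be any probability distribution on the variables. Choose $y_1,\dots,y_t$
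independently according to $\nu$, and choose $j$ uniformly. Then $\eta(\vek{y},j)$ errs on
$y_j$ with probability at most $1/4$. The variable $y_j$ has distribution $\nu$ and is
independent of $\eta(\vek{y},j)$. Hence some fixed hint errs on a set of variables of
$\nu$-measure at most $1/4$.

Since $\nu$ was arbitrary, the minimax theorem gives a distribution on hints under which
every variable is predicted wrongly with probability at most $1/4$. Draw $h$ hints from it
independently. By Hoeffding's inequality, at least half of them err on a given variable with
probability at most $e^{-h/8}<2^{-\lambda}$. There are at most $2^\lambda$ variables, so for
some $h$-tuple of hints the majority is correct on every variable.

Let $\mathcal{H}$ be the set of all $h$-tuples of hints. For $H=(\eta_1,\dots,\eta_h)$, let
$g_{H,y}$ evaluate $g_{\eta_1,y},\dots,g_{\eta_h,y}$ and output the majority.
\end{proof}

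\subsection{Proof of the Lower Bound}

A \emph{$p$-random restriction} leaves each variable free with probability $p$ and otherwise
sets it to a uniformly random value, independently for different variables. We use
H{\aa}stad's switching lemma~\cite{H86} in the following form, see~\cite[Section~4.4]{O14}.
If $F$ is a DNF or a CNF formula of width at most $\Delta$, then after a $p$-random
restriction, $F$ requires a decision tree of depth at least $r$ with probability at most
$(5p\Delta)^r$.

The next lemma is a routine consequence, similar to the bounds on average sensitivity
in~\cite{B97}.

\begin{lemma}\label{lem:switch}
Let $F$ be a conjunction of at most $2^\lambda$ DNF formulas of width at most $\Delta$ on $2k$
variables. Assume that $F$ rejects all inputs with more than $k$ ones, and let $r$ be a
positive integer with $800\Delta r^2\le k$. Then a uniformly random input has exactly $k$
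ones and is accepted by $F$ with probability at most $(2^\lambda+2)\,2^{-r}$.
\end{lemma}

\begin{proof}
Apply a $\frac1{10\Delta}$-random restriction. Except with probability $2^{\lambda-r}$, each
of the DNF formulas gets a decision tree of depth less than $r$, and $F$ becomes a CNF formula
of width at most $r$. Next, apply a $\frac1{10r}$-random restriction. Except with probability
$2^{-r}$, the function $F$ gets a decision tree of depth less than $r$. Finally, assign the free
variables uniformly at random. The resulting input $X$ is uniform. Independently of $X$, each
variable was left free with probability $p=1/(100\Delta r)$.

Suppose that both restrictions succeeded and that $X$ has $k$ ones and is accepted. Changing any
zero of $X$ to one gives a rejected input. So the tree queries every free variable that is zero
in $X$, and there are fewer than $r$ such variables. For a fixed $X$ with $k$ zeros, their number
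is binomially distributed with mean $kp\ge8r$. By the Chernoff bound, it is less than $r$ with
probability at most $e^{-kp/8}\le2^{-r}$. The lemma follows by adding the three probabilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $H\in\mathcal{H}$, define a function $F_H$ of $X\subseteq C$ by a substitution into $\psi$.
Each variable $x_i$ is replaced by the truth value of $i\in X$, and every other variable $y$ is
replaced by $g_{H,y}(X)$. A clause of $\psi$ becomes a disjunction of decision trees of depth at
most $\Delta$, which is a DNF formula of width at most $\Delta$. Thus $F_H$ is a conjunction of at
most $2^\lambda$ such formulas.

If $F_H(X)=1$, then $\psi$ has a model with support $X$, so $|X|\le k$. Conversely, every subset of
$C$ of size $k$ is the support of a model. By Lemma~\ref{lem:advice}, it is accepted by some $F_H$.

Let $r=2s$. We have
\[
800\Delta r^2=O(\lambda^{12}\log^2k)=O(k^{12/13}\log^2k)\le k,
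\]
so Lemma~\ref{lem:switch} applies to every $F_H$. A uniformly random subset of $C$ has size $k$ with
probability at least $1/(2k+1)$. Hence
\[
\frac1{2k+1}\le 2^s\,(2^\lambda+2)\,2^{-2s}=(2^\lambda+2)\,2^{-s}.
\]
This is false for large $k$, since $s\ge\lambda^4$. The assumed encoding $\psi$ does not exist.
\end{proof}

\begin{remark}
The URC property entered the proof only through the monotone circuits of size $2^{5\lambda}$ in
Lemma~\ref{lem:light}. The lower bound therefore remains valid if unit propagation is replaced by any
test of satisfiability under partial assignments that has monotone circuits of this size.
\end{remark}

\section{Conclusion and Open Problems}\label{sec:conclusion}

Encoding constraints separately and defining the auxiliary variables both have only a polynomial cost
when domain consistency is the goal. We have shown that both can have an exponential cost for unit
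refutation completeness, already for cardinality constraints. The bound in Theorem~\ref{thm:modular} is
exact. We have not tried to optimize the exponents in Theorem~\ref{thm:main}.

Theorem~\ref{thm:main} gives a negative answer to Question~1 of~\cite{KS19} when the URC encoding is
required to be parsimonious. It does not apply to DNNFs, since the proof depends on the product variables.
For a smooth deterministic DNNF, the PC encoding from~\cite{KS19} is parsimonious. This suggests the
following question.

\bigskip
\noindent\textbf{Question 1.} Is there a family of functions with DNNFs of polynomial size whose
parsimonious URC encodings have exponential size?

\bigskip
Theorem~\ref{thm:modular} shows that a long clause cannot be split by a fixed local replacement. It does
not rule out a transformation of the whole formula.

\bigskip
\noindent\textbf{Question 2.} Does every function with a URC encoding of size $N$ have a URC encoding in
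3-CNF of size polynomial in $N$?

\begin{thebibliography}{99}

\bibitem{AGMES16}
I.~Ab\'{\i}o, G.~Gange, V.~Mayer-Eichberger, and P.~J. Stuckey.
On CNF encodings of decision diagrams. In \emph{CPAIOR}, 2016.

\bibitem{AB87}
N.~Alon and R.~B. Boppana.
The monotone circuit complexity of Boolean functions.
\emph{Combinatorica}, 7:1--22, 1987.

\bibitem{BB03}
O.~Bailleux and Y.~Boufkhad.
Efficient CNF encoding of Boolean cardinality constraints. In \emph{CP}, 2003.

\bibitem{BKNW09}
C.~Bessiere, G.~Katsirelos, N.~Narodytska, and T.~Walsh.
Circuit complexity and decompositions of global constraints. In \emph{IJCAI}, 2009.

\bibitem{B97}
R.~B. Boppana.
The average sensitivity of bounded-depth circuits.
\emph{Information Processing Letters}, 63:257--261, 1997.

\bibitem{BS90}
R.~B. Boppana and M.~Sipser.
The complexity of finite functions.
In \emph{Handbook of Theoretical Computer Science, Volume A}. Elsevier, 1990.

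\bibitem{BM12}
L.~Bordeaux and J.~Marques-Silva.
Knowledge compilation with empowerment. In \emph{SOFSEM}, 2012.

\bibitem{BCMS16}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
Knowledge compilation meets communication complexity. In \emph{IJCAI}, 2016.

\bibitem{V94}
A.~del Val.
Tractable databases: how to make propositional unit resolution complete through compilation.
In \emph{KR}, 1994.

\bibitem{ER60}
P.~Erd\H{o}s and R.~Rado.
Intersection theorems for systems of sets.
\emph{Journal of the London Mathematical Society}, 35:85--90, 1960.

\bibitem{F95}
Y.~Freund.
Boosting a weak learning algorithm by majority.
\emph{Information and Computation}, 121:256--285, 1995.

\bibitem{GK14}
M.~Gwynne and O.~Kullmann.
A framework for good SAT translations, with applications to CNF representations of XOR constraints.
arXiv:1406.7398, 2014.

\bibitem{H86}
J.~H{\aa}stad.
Almost optimal lower bounds for small depth circuits. In \emph{STOC}, 1986.

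\bibitem{JJ09}
M.~J\"arvisalo and T.~Junttila.
Limitations of restricted branching in clause learning.
\emph{Constraints}, 14:325--356, 2009.

\bibitem{KPS26}
A.~Krapivin, B.~Przybocki, and B.~Subercaseaux.
Near-optimal encodings of cardinality constraints. arXiv:2603.28954, 2026.

\bibitem{KS19}
P.~Ku\v{c}era and P.~Savick\'y.
Propagation complete encodings of smooth DNNF theories. arXiv:1909.06673, 2019.

\bibitem{KS20}
P.~Ku\v{c}era and P.~Savick\'y.
Bounds on the size of PC and URC formulas.
\emph{Journal of Artificial Intelligence Research}, 69:1395--1420, 2020.

\bibitem{KSV19}
P.~Ku\v{c}era, P.~Savick\'y, and V.~Vorel.
A lower bound on CNF encodings of the at-most-one constraint.
\emph{Theoretical Computer Science}, 762:51--73, 2019.

\bibitem{L88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.
\emph{Machine Learning}, 2:285--318, 1988.

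\bibitem{MY16}
S.~Moran and A.~Yehudayoff.
Sample compression schemes for VC classes.
\emph{Journal of the ACM}, 63(3), 2016.

\bibitem{O14}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{R85}
A.~A. Razborov.
Lower bounds on the monotone complexity of some Boolean functions.
\emph{Doklady Akademii Nauk SSSR}, 281:798--801, 1985.

\bibitem{S05}
C.~Sinz.
Towards an optimal CNF encoding of Boolean cardinality constraints. In \emph{CP}, 2005.

\bibitem{T68}
G.~S. Tseitin.
On the complexity of derivation in propositional calculus.
In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.

\end{thebibliography}

\end{document}
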